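# A short proof of polarization for two-user multiple-access channels with prime input alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of Şaşoğlu, Telatar and Yeh that Arıkan's construction polarizes a two-user multiple-access channel to five extremal channels. As in their theorem, the inputs are uniform on a common alphabet of prime size, and the output alphabet is arbitrary. The proof tracks one probability vector: the law of the error made by guessing the input pair from its posterior. In the limit this vector equals its own convolution square, so it is uniform on a subspace. The five extremals correspond to the five kinds of subspace of the plane. The same subspace shows how to decode, and this recovers the uniform-input sum rate with block error probability $o(2^{-n^\beta})$ for every $0<\beta<1/2$, where $n$ is the block length.

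## I. Introduction

Arıkan's construction [1] turns many copies of a binary-input channel into channels that are, with few exceptions, nearly noiseless or nearly useless. Şaşoğlu, Telatar and Yeh [2] showed that when both users of a multiple-access channel (MAC) apply the construction over a prime field, five limiting channels appear in place of two. Their proof imports an entropy inequality for prime alphabets and applies it to several single-user channels derived from the MAC. To bound the error probability, they also polarize every linear combination of the inputs, and prove that a nearly pure contention channel produced by the construction typically reveals one such combination.

The theorem can also be deduced from polarization over Abelian groups, established by Sahebi and Pradhan [3] and by Nasser and Telatar [4]. The simplest earlier proof of that result known to us, and the closest to ours, is Nasser's [5]. It represents a channel by the law of its posterior, which is a measure on a simplex. It then uses weak-* compactness, together with continuity results from a companion paper, and classifies the measures whose mutual information the transform leaves unchanged.

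In this note we keep the outline of a martingale followed by compactness, but apply it to a single probability vector. Let the receiver guess the input pair by sampling from its posterior, and let $\mu$ be the law of its error. Three facts, each proved in a few lines, give the theorem:

1. The minus transform replaces $\mu$ by $\mu*\mu$.
2. A transform that barely changes the sum rate barely changes $\mu$.
3. When $\mu$ is nearly uniform on a subspace, it nearly determines the rate region.

The first two force $\mu*\mu=\mu$ in the limit, and the solutions of this equation are the uniform distributions on subspaces.

No single-user polarization result, prime-alphabet entropy inequality or topology on channels is needed. Apart from basic properties of entropy, the proof of polarization uses the Jensen, Pinsker and data processing inequalities and the convergence of bounded martingales. The limiting subspace also identifies the linear combinations that can be decoded, so the error bound needs no second structural argument.

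## II. Preliminaries

Let $q$ be a prime and $G=\mathbb F_q^2$. Logarithms are to the base $q$. Let $P$ be a two-user MAC with inputs in $\mathbb F_q$ and output in an arbitrary measurable space. We take the input pair $A=(X,W)$ uniform on $G$, call the output $Y$, and set
$$
\mathcal K(P)=\bigl(I^{(1)}(P),I^{(2)}(P),I^{(12)}(P)\bigr):=\bigl(I(X;YW),\,I(W;YX),\,I(XW;Y)\bigr).
$$
The uniform-input rate region consists of the nonnegative pairs with $R_1\le I^{(1)}$, $R_2\le I^{(2)}$ and $R_1+R_2\le I^{(12)}$. Its *dominant face* is the part where the last constraint is tight. By the chain rule,
$$
\mathcal K(P)=\bigl(1-H(A|Y)+H(W|Y),\ \ 1-H(A|Y)+H(X|Y),\ \ 2-H(A|Y)\bigr).\tag{1}
$$

We write $\pi_Y(a)=\Pr[A=a\mid Y]$ for the posterior of $A$, and $u_S$ for the uniform distribution on a set $S\subset G$. Convolution on $G$ is denoted by $*$.

## III. Polarization

Let $(A_1,Y_1)$ and $(A_2,Y_2)$ be independent copies of $(A,Y)$. Having each user apply Arıkan's transform amounts to writing
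$$
A_1=C_1+C_2,\qquad A_2=C_2,
$$
where $C_1$ and $C_2$ are independent and uniform on $G$.

**Definition 1.** $P^-$ is the MAC $C_1\to Y_1Y_2$, and $P^+$ is the MAC $C_2\to Y_1Y_2C_1$. For $\mathbf s\in\{-,+\}^\ell$, the MAC $P^{\mathbf s}$ is obtained by applying the operations $s_1,\dots,s_\ell$ in turn.

Put $\Delta(P):=I(C_1;C_2|Y_1Y_2)$. Since the two copies are independent, both $H(C_1|Y_1Y_2C_2)$ and $H(C_2|Y_1Y_2)$ equal $H(A|Y)$. Removing $C_2$ from the conditioning raises the first by $\Delta(P)$. Adding $C_1$ to the conditioning lowers the second by $\Delta(P)$. Hence
$$
I^{(12)}(P^\pm)=I^{(12)}(P)\pm\Delta(P).\tag{2}
$$

Our goal in this section is the following.

**Theorem 2** (Şaşoğlu, Telatar and Yeh [2])**.** *Let $P$ be a two-user MAC with inputs in $\mathbb F_q$, $q$ prime, and let*
$$
M=\{(0,0,0),(0,1,1),(1,0,1),(1,1,1),(1,1,2)\}.
$$
*For every $\delta>0$,*
$$
\lim_{\ell\to\infty}2^{-\ell}\,\#\Bigl\{\mathbf s\in\{-,+\}^\ell:\ \min_{x\in M}\|\mathcal K(P^{\mathbf s})-x\|\ge\delta\Bigr\}=0 .
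$$

**Remark 3.** Let $S$ be a subspace of $G$, with projections $S_X$ and $S_W$ on the two coordinates. By (1), the channel that outputs the coset $A+S$ has the triple
$$
m(S):=\bigl(1-\dim S+\dim S_W,\ \ 1-\dim S+\dim S_X,\ \ 2-\dim S\bigr).
$$
These triples are exactly the points of $M$:

| $S$ | The coset reveals | $m(S)$ |
|---|---|---|
| $G$ | nothing | $(0,0,0)$ |
| $\mathbb F_q\times\{0\}$ | $W$ | $(0,1,1)$ |
| $\{0\}\times\mathbb F_q$ | $X$ | $(1,0,1)$ |
| any other line | $X+cW$ for some $c\ne0$ | $(1,1,1)$ |
| $\{0\}$ | $X$ and $W$ | $(1,1,2)$ |

We will deduce Theorem 2 from Theorem 9, which attaches a subspace to almost every infinite sequence of signs. The subspace is found through the following distribution.

**Definition 4.** Let $A$ be a $G$-valued random variable and $Y$ any random variable. A *guess of $A$ from $Y$* is a random variable $\hat A$ whose conditional law given $(A,Y)$ is $\pi_Y$. Its *error* is $N=\hat A-A$, and the *error law* $\mu_{A|Y}$ is the law of $N$:
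$$
\mu_{A|Y}(d)=E\sum_{a\in G}\pi_Y(a)\,\pi_Y(a+d).\tag{3}
$$
When $A$ and $Y$ are the input and output of a MAC $P$, we write $\mu_P$.

Given $Y$, the variables $A$ and $\hat A$ are independent and identically distributed. In particular, $N$ and $-N$ have the same law.

The key observation is that an uninformative extra observation hardly changes the error law.

**Lemma 5.** *For any further random variable $T$,*
$$
D\bigl(\mu_{A|YT}\,\big\|\,\mu_{A|Y}\bigr)\le I(A;T|Y).
$$

*Proof.* Extend the law of $(A,Y,T)$ to a law of $(A,Y,T,\hat A)$ in two ways: by drawing $\hat A$ from $\pi_{YT}$, and by drawing it from $\pi_Y$. The divergence of the first extension from the second is $E\,D(\pi_{YT}\|\pi_Y)=I(A;T|Y)$. Passing to the laws of $\hat A-A$ cannot increase the divergence. ∎

**Corollary 6.** *For every MAC $P$,*
$$
\mu_{P^-}=\mu_P*\mu_P\qquad\text{and}\qquad\|\mu_{P^\pm}-\mu_P\|_1^2\le(2\ln q)\,\Delta(P).
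$$

*Proof.* Let $(A_i,Y_i,\hat A_i)$, $i=1,2$, be independent copies of $(A,Y,\hat A)$, with errors $N_1$ and $N_2$. Given $Y_1Y_2$, the variables $A_1,\hat A_1,A_2,\hat A_2$ are independent, with laws $\pi_{Y_1},\pi_{Y_1},\pi_{Y_2},\pi_{Y_2}$. Since $C_1=A_1-A_2$ and $C_2=A_2$, it follows that

- $\hat A_1-\hat A_2$ is a guess of $C_1$ from $Y_1Y_2$, with error $N_1-N_2$;
- $\hat A_1-A_2$ is a guess of $C_1$ from $Y_1Y_2C_2$, with error $N_1$;
- $\hat A_2$ is a guess of $C_2$ from $Y_1Y_2$, with error $N_2$.

The first item and the symmetry of $N_2$ give $\mu_{P^-}=\mu_P*\mu_P$. The other two give $\mu_{C_1|Y_1Y_2C_2}=\mu_{C_2|Y_1Y_2}=\mu_P$. Now apply Lemma 5 with observation $Y_1Y_2$, first to $C_1$ with $T=C_2$, and then to $C_2$ with $T=C_1$:
$$
D(\mu_P\|\mu_{P^-})\le\Delta(P),\qquad D(\mu_{P^+}\|\mu_P)\le\Delta(P).
$$
Pinsker's inequality finishes the proof. ∎

The next lemma is a finite case of the Kawada–Itô theorem on idempotent measures [6].

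**Lemma 7.** *If a probability distribution $\mu$ on $G$ satisfies $\mu*\mu=\mu$, then $\mu=u_S$ for a subspace $S$.*

*Proof.* The support $S$ of $\mu$ is nonempty and closed under addition. As $q$ is prime, it is a subspace. Let $a\in S$ maximize $\mu$. The identity $\mu(a)=\sum_{d\in S}\mu(d)\mu(a-d)$ expresses the maximum as an average, with positive weights, of the values of $\mu$ on $a-S=S$. All these values therefore equal $\mu(a)$. ∎

To return from error laws to entropies, we use two bounds that coincide when the error is uniform on a subspace. The lower bound is a conditional form of [7, Lemma 2.10.1], and the upper bound is a variant of Fano's inequality.

**Lemma 8.** *For every linear map $f$ on $G$,*
$$
-\log\Pr[f(N)=0]\ \le\ H(f(A)|Y)\ \le\ H(f(N)).
$$

*Proof.* Let $\rho_Y$ be the posterior of $f(A)$. Then $\Pr[f(N)=0]=E[\rho_Y(f(A))]$ and $H(f(A)|Y)=E[-\log\rho_Y(f(A))]$, so the lower bound is Jensen's inequality. Since $\hat A$ and $A$ are independent given $Y$,
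$$
H(f(A)|Y)=H(f(A)|Y\hat A)=H(f(N)|Y\hat A)\le H(f(N)).\qquad∎
$$

As in [1], let $B_1,B_2,\dots$ be independent and uniform on $\{-,+\}$. Put $P_\ell=P^{(B_1,\dots,B_\ell)}$ and $\mu_\ell=\mu_{P_\ell}$.

**Theorem 9.** *Almost surely, there is a subspace $S$ of $G$, depending on the sample path, such that*
$$
\mu_\ell\to u_S\qquad\text{and}\qquad\mathcal K(P_\ell)\to m(S).
$$

*Proof.* By (2), $I^{(12)}(P_\ell)$ is a martingale with values in $[0,2]$, so it converges almost surely. Fix a path on which it does. On this path
$$
\Delta(P_\ell)=|I^{(12)}(P_{\ell+1})-I^{(12)}(P_\ell)|\to0,
$$
and Corollary 6 gives
$$
\|\mu_\ell*\mu_\ell-\mu_\ell\|_1\to0,\qquad\|\mu_{\ell+1}-\mu_\ell\|_1\to0 .
$$
By the first limit and Lemma 7, every limit point of $(\mu_\ell)$ lies in the finite set $\{u_S: S\text{ a subspace}\}$. The probability simplex on $G$ is compact, so the distance from $\mu_\ell$ to this set tends to zero. By the second limit, the nearest point of the set is eventually constant. Thus $\mu_\ell\to u_S$ for some $S$.

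A linear map $f$ carries $u_S$ to the uniform distribution on $f(S)$. Hence both bounds of Lemma 8, applied to $P_\ell$, tend to $\log|f(S)|=\dim f(S)$. Take $f$ to be the identity and the two coordinate projections, and substitute in (1). This gives $\mathcal K(P_\ell)\to m(S)$. ∎

*Proof of Theorem 2.* The fraction in the statement is the probability that $\mathcal K(P_\ell)$ is at distance at least $\delta$ from $M$. By Theorem 9 and Remark 3, this distance tends to zero almost surely, and hence in probability. ∎

## IV. Rate of polarization

We now show that the subspace of Theorem 9 also yields the coding theorem of [2].

Let $n=2^\ell$. The users hold $U^n$ and $V^n$, and we write $C_i=(U_i,V_i)$. Arıkan's encoder of length 1 is the identity. The encoder of length $2n$ feeds $(C_{2j-1}+C_{2j})_{j\le n}$ and $(C_{2j})_{j\le n}$ to two encoders of length $n$. This map is invertible and acts on each user's symbols separately.

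For uniform $C^n$, let $P_{(i)}$ be the MAC $C_i\to Y^nC^{i-1}$. Up to a relabelling of outputs, channels $2j-1$ and $2j$ at length $2n$ are the minus and plus transforms of channel $j$ at length $n$. So $P_{(1)},\dots,P_{(n)}$ are the channels $P^{\mathbf s}$, $\mathbf s\in\{-,+\}^\ell$.

Fix $0<\epsilon\le1/2$, so that the open $\epsilon$-balls around the points of $M$ are disjoint. The rule of [2] freezes symbols according to the ball that contains $\mathcal K(P_{(i)})$:

| Center of the ball | Frozen at index $i$ |
|---|---|
| $(0,0,0)$, or no ball | $U_i$ and $V_i$ |
| $(0,1,1)$ | $U_i$ |
| $(1,0,1)$ | $V_i$ |
| $(1,1,1)$ | one of $U_i,V_i$, chosen freely |
| $(1,1,2)$ | neither |

Frozen symbols are drawn independently and uniformly, and are known to the receiver. The other symbols carry independent uniform messages.

The successive cancellation decoder treats $i=1,\dots,n$ in order, using its earlier decisions in place of $C^{i-1}$. Among the values of $C_i$ that agree with the symbols frozen at $i$, it picks one of largest posterior probability under $P_{(i)}$. As in [2], the error bound is obtained after giving up a vanishing fraction of the positions.

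**Theorem 10** ([2])**.** *Let $P$ be as in Theorem 2 and let $0<\beta<1/2$. Whatever choices are made in the rule above, one can freeze $o(n)$ further symbols so that*

1. *the block error probability, averaged over the messages and the frozen symbols, is $o(2^{-n^\beta})$;*
2. *the distance from the rate pair to the dominant face tends to zero. In particular, the sum rate tends to $I^{(12)}(P)$.*

The theorem rests on the fact that the error of a guess very rarely leaves $S$.

**Lemma 11.** *Let $0<\gamma<1/2$, and let $S$ be as in Theorem 9. Almost surely, $\mu_\ell(G\setminus S)\le2^{-2^{\gamma\ell}}$ for all large $\ell$.*

To prove it, we use the Bhattacharyya parameters
$$
Z_d(P):=E\sum_{a\in G}\sqrt{\pi_Y(a)\,\pi_Y(a+d)}\ \in[0,1],\qquad d\in G.
$$
These parameters and their recursions are familiar from [8] and [3].

**Proposition 12.** *For every MAC $P$ and every $d\in G$,*

- *(i)* $\ \mu_P(d)\le Z_d(P)\le q\sqrt{\mu_P(d)}$;
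- *(ii)* $\ Z_d(P^+)=Z_d(P)^2$;
- *(iii)* $\ Z_d(P^-)\le\sum_{e\in G}Z_{d+e}(P)\,Z_e(P)$.

The short computation is given in the Appendix.

*Proof of Lemma 11.* The exponent is that of Arıkan and Telatar [9]. We reach it by Tal's method [10] of absorbing a constant factor into a power.

Fix a path on which $\mu_\ell\to u_S$ and each sign has limiting frequency $1/2$. By Theorem 9 and the strong law of large numbers, almost every path qualifies. We may assume $S\ne G$. Put $z_\ell=\max_{d\notin S}Z_d(P_\ell)$. By (i), $z_\ell\to0$.

If $d\notin S$, then for every $e$ at least one of $d+e$ and $e$ lies outside $S$. So (ii) and (iii) give
$$
z_{\ell+1}=z_\ell^2\ \text{ if }B_{\ell+1}=+,\qquad z_{\ell+1}\le q^2z_\ell\ \text{ if }B_{\ell+1}=- .
$$
Choose $\theta>0$ with $(1-\theta)/2>\gamma$. Since $z_\ell\to0$, there is an $\ell_0$ such that $z_\ell\le1/2$ and $q^2z_\ell\le z_\ell^{2^{-\theta}}$ for all $\ell\ge\ell_0$. By induction,
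$$
z_\ell\le2^{-2^{\,k_+-\theta k_-}}\qquad(\ell\ge\ell_0),
$$
where $k_\pm$ counts the signs $\pm$ among $B_{\ell_0+1},\dots,B_\ell$. Now $(k_+-\theta k_-)/\ell\to(1-\theta)/2>\gamma$, and $\mu_\ell(G\setminus S)\le q^2z_\ell$ by (i). The lemma follows. ∎

*Proof of Theorem 10.* Fix $\gamma\in(\beta,1/2)$. Call an index $i$ *good* if some subspace $S_i$ satisfies
$$
\|\mathcal K(P_{(i)})-m(S_i)\|<\epsilon\qquad\text{and}\qquad\mu_{P_{(i)}}(G\setminus S_i)\le2^{-n^\gamma}.
$$
By Theorem 9 and Lemma 11, almost surely $P_\ell$ has this property for all large $\ell$. Hence all but $o(n)$ indices are good. Freeze both symbols at every index that is not good.

*Error probability.* Let $i$ be good. A comparison of the two tables shows that each coset of $S_i$ contains exactly one point with prescribed values in the frozen coordinates. Consider a receiver that is given the true $C^{i-1}$. It can draw a guess $\hat C_i$ of $C_i$ from $Y^nC^{i-1}$, and output the point of $\hat C_i+S_i$ that agrees with the frozen symbols. It errs only if $\hat C_i-C_i\notin S_i$, which has probability at most $2^{-n^\gamma}$.

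When supplied with the true $C^{i-1}$, our decoder is the maximum a posteriori rule based on the same observations, so it does at least as well. The first mistake of the decoder, if there is one, is made with the true $C^{i-1}$. The block error probability is therefore at most $n2^{-n^\gamma}=o(2^{-n^\beta})$.

*Rates.* Let $i$ be good and write $m(S_i)=(m_1,m_2,m_{12})$. Index $i$ carries $m_{12}$ information symbols, of which at most $m_j$ belong to user $j$. Also, $m(S_i)$ is the point of $M$ nearest to $\mathcal K(P_{(i)})$, so Theorem 2 gives
$$
\sum_{i\text{ good}}m(S_i)=\sum_{i=1}^n\mathcal K(P_{(i)})+o(n).
$$
By (2), $\sum_iI^{(12)}(P_{(i)})=nI^{(12)}(P)$. By the chain rule,
$$
\sum_iI^{(1)}(P_{(i)})\le\sum_iI(U_i;Y^nV^nU^{i-1})=I(U^n;Y^nV^n)=nI^{(1)}(P),
$$
and likewise for the second user. Thus $R_1+R_2\to I^{(12)}(P)$ and $R_j\le I^{(j)}(P)+o(1)$ for $j=1,2$. Every limit point of the rate pairs therefore lies on the dominant face. ∎

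## V. Discussion

The codes above are those of [2], and only the analysis differs. In particular, for fixed $q$, encoding and decoding take $O(n\log n)$ operations, by the recursion of [1] applied to posterior vectors of length $q^2$.

The assumptions of two users and a prime alphabet served in Section III only to describe the subgroups of $G$. If $G$ is any finite Abelian group, the same proof shows that $\mu_\ell\to u_S$ for a subgroup $S$, and that $H(f(A)|Y)\to\log|f(S)|$ for every homomorphism $f$. This is the multilevel polarization over Abelian groups of [3]–[5]. Like the proof in [2], ours gives no explicit bound on the fraction of unpolarized channels at a given length.

The error law is related to quantities studied before. Its Fourier coefficients are the mean squared moduli of those of the posterior, and Mori and Tanaka [11] use Fourier coefficients of the posterior in their analysis over finite fields. For a single binary input, the error law is equivalent to the second moment of $\pi_Y(0)-\pi_Y(1)$, and Dumer [12] bases an elementary account of binary polarization on such moments. Decoding by posterior sampling is also an established device; see [13] and, for polar codes, [14]. What shortens the proof here is the combination of Corollary 6 and Lemma 8, which reduces polarization to the equation $\mu*\mu=\mu$.

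## Appendix: Proof of Proposition 12

Compare the definition of $Z_d$ with (3). The left inequality in (i) holds because $t\le\sqrt t$ on $[0,1]$. The right one is the Cauchy–Schwarz inequality, since $|G|=q^2$.

The posterior of $(C_1,C_2)$ given $Y_1Y_2$ is
$$
r(c_1,c_2)=\pi_{Y_1}(c_1+c_2)\,\pi_{Y_2}(c_2).
$$
Substitute $a_1=c_1+c_2$ and $a_2=c_2$, and use the independence of $Y_1$ and $Y_2$. For all $d,e\in G$, this gives
$$
E\sum_{c_1,c_2}\sqrt{r(c_1,c_2)\,r(c_1+d,c_2+e)}=Z_{d+e}(P)\,Z_e(P).\tag{4}
$$

Write $r(c_1)=\sum_{c_2}r(c_1,c_2)$. Given $Y_1Y_2$, the event $C_1=c_1$ has probability $r(c_1)$, and on that event the posterior for $P^+$ is $r(c_1,\cdot)/r(c_1)$. Hence $Z_d(P^+)$ is the left side of (4) with the shift $(0,d)$ in place of $(d,e)$. This proves (ii).

The posterior for $P^-$ is $r(\cdot)$, and
$$
\sqrt{r(c_1)\,r(c_1+d)}=\Bigl(\sum_{c_2,e}r(c_1,c_2)\,r(c_1+d,c_2+e)\Bigr)^{1/2}\le\sum_{c_2,e}\sqrt{r(c_1,c_2)\,r(c_1+d,c_2+e)} .
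$$
Summing over $c_1$, taking expectations and applying (4) proves (iii). ∎
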